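# How Frugal Is Frugal Monte-Carlo Tree Search? Square-Root Memory on Non-Critical Random Win/Loss Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier, Doghmen and Teytaud [1] observed that Monte-Carlo Tree Search (MCTS) with the score $(w+K)/(n+2K)$ is consistent on win/loss games and yet can leave parts of the tree unvisited forever. They called such algorithms frugal. We ask how much is saved. Our games are complete $b$-ary alternating trees with $N$ leaves, each independently a win with probability $p$. The parameters are fixed and the depth grows. We prove the following.

- If $p$ is not Pearl's critical probability, an infinite run reaches $N^{1/2+o(1)}$ leaves in expectation. This exponent is that of alpha-beta, and it is optimal. The same estimate holds for the number of simulations with the wrong outcome.
- If moreover $p\neq 1/2$, both expectations are $O(\sqrt N\log N)$.
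- For non-critical $p$, the exponent is still $1/2$ when the score is the empirical mean plus a bonus $A\sqrt{\ln\ln(n+15)/n}$ with $0<A<\sqrt{2p(1-p)}$.
- For every $\epsilon>0$, the same bonus with $A$ large enough makes the search reach at least $N^{1-\epsilon}$ leaves with high probability.

## 1 Introduction: frugality vs exploration in MCTS

UCT [6] eventually visits every node of the game. Tuning the Go program MoGo led instead to a score with no exploration term [7]. Berthier et al. [1] pointed out that this score remains consistent on deterministic win/loss games without having to build the whole tree. That statement is qualitative: it does not say whether one leaf is spared or nearly all of them.

The natural benchmark is alpha-beta. On a uniform tree with $N$ independent win/loss leaves, Pearl [9] showed that it examines $N^{1/2+o(1)}$ leaves, except at one critical probability. Tarsi [13] proved its optimality. Frugal MCTS has none of the machinery behind these results. It stores averages, never marks a position as solved, and can drop a winning move after one unlucky simulation. We show that it nevertheless has the same exponent on all of Pearl's non-critical games.

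Earlier analyses of MCTS with averaging backups address other questions:

- Convergence rates [6, 12] concern algorithms that eventually visit the whole tree.
- Super-exponential lower bounds [2, 8] concern specially constructed trees. Ramanujan et al. [10] study UCT and an $\epsilon$-greedy variant on trees with planted strategies.
- Delattre and Fournier [3] come closest. They ask for which games MCTS is efficient, and suggest random games as a way in. Their theorems concern a new Bayesian algorithm; the frugal score is their experimental baseline on Pearl's games. Their algorithm, like MCTS-Solver [15], prunes because it propagates exact minimax values.

We know of no earlier bound of order $N^{1-c}$, for any $c>0$, on the part of a random game visited by the frugal score.

The mechanism is as follows. A move that has been set aside is frozen at the lowest score it ever had. Early random fluctuations push this score below the average reward of the player concerned. Since this happens for both players, a gap opens between their frozen moves, and the gap limits the wasted work. A bonus large enough to absorb the fluctuations removes the effect, which is why the law of the iterated logarithm appears.

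Section 2 proves the square-root theorem. Section 3 examines its assumptions and proves the converse for large bonuses.

Throughout, $\|X\|_3=(\mathbb E|X|^3)^{1/3}$. Constants $C$ may change from line to line and may depend on $b$, $p$ and the score, but not on the depth.

## 2 Model and theory

The game is a complete $b$-ary tree, $b\ge2$, of depth $d$, with $N=b^d$ leaves.

- Leaves have height $0$. Internal nodes of odd height are max nodes, and the others are min nodes.
- Each leaf has reward $1$ with probability $p\in(0,1)$ and reward $0$ with probability $q=1-p$. The rewards are independent and are drawn once, before the search.
- $D(v)$ is the set of children of $v$, and $V(v)\in\{0,1\}$ is its minimax value.

Let $\xi\in(0,1)$ solve $\xi^b+\xi=1$, and put $p^*=1-\xi$. Pearl [9] proved that, as the height of $v$ grows, $\mathbb P(V(v)=1)$ tends to $1$ if $p>p^*$ and to $0$ if $p<p^*$.

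We use Algorithm 1 of [1]. Each simulation descends from the root to a leaf, always choosing a child of best score. Ties go to the leftmost child, or are broken uniformly with independent coins attached to each node; the same rule is used everywhere. Suppose a child has been visited $n$ times, and $u$ of these simulations were won by the player choosing it. Its score, which that player maximizes, is

$$S(u,n)=\frac{u+g(n)}{n+\kappa}\quad(n\ge1),\qquad S(0,1)<S(0,0)\le\infty. \tag{1}$$

Here $\kappa\geq0$, and $g$ is positive, nondecreasing and $O(n^{2/3})$. The two main examples are

$$S(u,n)=\frac{u+K}{n+2K}\quad (n\ge 0),\qquad K>0, \tag{2}$$

which is Eq. 14 of [1], and

$$S(u,n)=\frac un+A\sqrt{\frac{\ell(n)}n},\qquad \ell(n)=\ln\ln(n+15),\quad S(0,0)=\infty,\quad A>0. \tag{3}$$

Bonuses of the latter order were used for bandits in [5].

The *run from $v$* is the infinite run of the algorithm on the subtree of $v$. Choices are local, so in the run from any ancestor, the simulations passing through $v$ follow an initial segment of the run from $v$. For the run from $v$, define:

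- $w_v(n)$, the sum of the first $n$ rewards;
- $M(v)$, the number of distinct leaves ever reached;
- $L(v)$, the number of *mistakes*, i.e. simulations whose reward differs from $V(v)$.

At the root we write $M$ and $L$.

**Theorem 1 (Square-root frugality).** *Fix $b\ge2$, $p\neq p^*$ and a score of the form (1) with*

$$\limsup_{n\to\infty}\frac{g(n)}{\sqrt{n\ln\ln n}}<\sqrt{2pq}. \tag{4}$$

*(a) As $d\to\infty$, $\mathbb EM=N^{1/2+o(1)}$ and $\mathbb EL=N^{1/2+o(1)}$.*

*(b) For the score (2), if also $p\neq1/2$, both expectations are $O(\sqrt N\log N)$.*

**Remark 1:** There is no time limit in this statement. At most $(d+1)M$ nodes are ever visited, however long the algorithm runs.

**Remark 2:** The empirical mean at the root satisfies $|\hat V_t-V(root)|\le L/t$. The theorem therefore gives the rate $\mathbb E|\hat V_t-V(root)|\le N^{1/2+o(1)}/t$, uniformly in $t$.

**Remark 3:** The range $p^*<p<1/2$ is included. There, random simulations favor the player who, with high probability, loses the game.

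We first prove three properties shared by all scores (1). Once a node has been visited, call its most recently chosen child *active* and its other children *waiting*. The first lemma is the standard observation about index rules behind Weber's prevailing charges [14].

**Lemma 1.** *The score of a waiting child is at most every score it had earlier.*

**Proof:** Let $\lambda$ be the smallest score at which a child of the given node has been chosen so far. Every earlier score of a child is at least $\lambda$, because scores change only upon being chosen.

We check by induction that waiting children have score at most $\lambda$. This is clear after the first choice. If the active child is chosen again, at score $x$, the others have score at most $\min(\lambda,x)$. If a waiting child is chosen, at score $x\le\lambda$, then $x$ is the new $\lambda$ and all other scores are at most $x$. □

**Lemma 2.** *For every assignment of rewards, a node $v$ of height $h$ satisfies $L(v)\le\Lambda_h$, where $\Lambda_h\le e^{Ch^2}$ is deterministic.*

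**Proof:** Put $\varepsilon_0=\min(1,g(1))/(1+\kappa)$ and $\varepsilon_h=\varepsilon_0(2b)^{-h}$. Let $a_v(n)$ count the rewards equal to $V(v)$ among the first $n$. Along with the lemma, we prove by induction that

$$a_v(n)+g(n)\ge\varepsilon_h(n+\kappa)\qquad(n\ge1). \tag{5}$$

For a leaf this holds, and $\Lambda_0=0$. For an internal node we may assume $V(v)=1$, by symmetry between the players. We claim that each child $c$ with count $n_c\ge1$ satisfies

$$w_c(n_c)+g(n_c)\ge\tfrac12\varepsilon_{h-1}(n_c+\kappa). \tag{6}$$

If $v$ is a min node, all its children have value $1$, and the induction hypothesis applies.

If $v$ is a max node, some child has value $1$. Its score is always at least $\varepsilon_{h-1}$, by induction and because $S(0,0)>S(0,1)\ge\varepsilon_0$. So $c$ had score at least $\varepsilon_{h-1}$ when it was last chosen. This gives (6) for $n_c\ge2$. For $n_c=1$, (6) follows from the definition of $\varepsilon_0$.

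Summing (6) over the visited children gives $w_v(n)+b\,g(n)\ge\frac12\varepsilon_{h-1}(n+\kappa)$, hence (5).

A child of value $1$ contributes at most $\Lambda_{h-1}$ mistakes. A child of value $0$ has $w_c\le\Lambda_{h-1}$, so (6) and $g(n)=O(n^{2/3})$ bound its count by $C\varepsilon_{h-1}^{-3}(\Lambda_{h-1}+1)$. We can thus take $\Lambda_h+1=C(2b)^{3h}(\Lambda_{h-1}+1)$. □

In particular, every score (1) is consistent: a losing move in a won position is simulated only finitely often.

**Lemma 3.** *In the run from a node of height $h$, the first $m_h=\lfloor h/2\rfloor+1$ simulations end at distinct leaves. Their rewards are therefore independent Bernoulli$(p)$ variables.*

**Proof:** Suppose two of the first $n$ simulations end at the same leaf. On the path to this leaf, take $\lfloor h/2\rfloor$ disjoint pairs of consecutive internal nodes.

Suppose none of the $n$ simulations leaves the path at either node of some pair. The first simulation through this pair is lost by the owner of one of its two nodes. At that node, the second simulation sees score $S(0,1)$ on the path and $S(0,0)>S(0,1)$ off it. It therefore leaves the path, a contradiction.

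Each pair thus accounts for one further simulation, and $n\ge2+\lfloor h/2\rfloor$. Finally, the reward of a leaf reached for the first time is independent of the past. □

**Proof of Theorem 1:**

If $p<p^*$, exchange the players and complement the rewards. The argument below does not use who moves last, so we may assume that $\mathbb P(V(v)=0)\to0$ as the height grows. For max nodes this probability $y_h$ satisfies $y_{h+2}\le(by_h)^b$, and for min nodes it is at most $b$ times that of a child. Hence, for some $\gamma>0$ and every $v$ of height $h$,

$$\mathbb P(V(v)=0)\le C\exp(-\gamma b^{h/2}). \tag{7}$$

**Step 1: the gap.** We choose a level $\mu\in(0,1)$ and nonincreasing gaps $\delta_h\in(0,\mu)$:

- for part (a), $\mu=p$ and $\delta_h=p/(h+2)$;
- for part (b), $\delta_h=\delta=|p-\frac12|/3$ and $\mu=\min(p,\frac12)+2\delta$.

The *threshold* of a non-root node $s$ of height $h$ is $\mu-\delta_h$ if its father is a max node, and $1-\mu$ otherwise. Let $E_s$ be the event that, along the run from $s$, its scores at counts $0,\dots,m_h$ all exceed its threshold. Put

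$$\pi_h=\mathbb P(E_s),\qquad H_h=\sum_{j<h}\pi_j^{1/3}.$$

By Lemma 3, we may compute $\pi_h$ from the partial sums $u_n$ of independent Bernoulli$(r)$ variables, where $r=p$ under a max father and $r=q$ under a min father.

In case (a), the law of the iterated logarithm states that $\liminf(u_n-rn)/\sqrt{n\ln\ln n}=-\sqrt{2pq}$ almost surely. By (4), there is almost surely an $n$ with $u_n+g(n)<rn$, so that $S(u_n,n)<r$. For all large $h$, this $n$ satisfies $n\le m_h$ and $S(u_n,n)\le r-\delta_h$. Hence $\pi_h\to0$.

In case (b), the threshold equals $\min(r,\frac12)+\delta$. If $r>1/2$, the initial score $1/2$ is already below it. If $r<1/2$, Hoeffding's inequality [4] at count $m_h$ shows that $\pi_h$ decays exponentially. Thus

$$H_d=o(d)\ \text{ in case (a)},\qquad H_d=O(1)\ \text{ in case (b)}. \tag{8}$$

Put $B_h=m_h+\kappa$. If $s$ is waiting with count $n$ and $E_s$ does not occur, then

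$$\mu n-w_s(n)\le B_h\qquad\text{under a min father}, \tag{9}$$

$$\delta_hn\le\mu n-w_s(n)+B_h\qquad\text{under a max father}. \tag{10}$$

Both are immediate for $n\le m_h$. For $n>m_h$, Lemma 1 shows that the current score is at most the threshold $\theta<1$. The player choosing $s$ has therefore won at most $\theta n+\kappa$ of its simulations, which gives (9) or (10).

**Step 2: a sum–max recursion.** The next lemma will be used once for each player.

**Lemma 4.** *Consider the internal nodes of one type, at heights $h_0,h_0+2,\dots$, where $h_0\in\{1,2\}$. Let $X_v\ge0$ be bounded random variables, each determined by the rewards and coins in the subtree of $v$, with a law depending only on the height. Suppose that for heights $h>h_0$,*

$$X_v\le\sum_{c\in D(v)}\max_{s\in D(c)}\Big(X_s+\sum_{s'\in D(c)\setminus\{s\}}X_{s'}\mathbf 1_{E_{s'}}\Big)+R_v, \tag{11}$$

*where $R_v\ge0$ and $\|R_v\|_3\le r_hb^{h/2}$. Then*

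$$\|X_v\|_3\le Cb^{h/2}e^{CH_h}\Big(1+\sum_{j\le h}r_j\Big),$$

*where $C$ depends only on $b$ and on the bound at height $h_0$.*

**Proof:** Put $Y_v=X_v/b^{h/2}$ and $\Gamma=2b^2$. Starting from $a_{h_0}=0$, define

$$x_h=\|(Y_v-a_h)_+\|_3,\qquad a_{h+2}=a_h+\Gamma x_h.$$

Take $v$ of height $h+2$. For each of its $b^2$ grandchildren $s$, put $U_s=(Y_s-a_{h+2})_+$. These variables are independent, and $\|U_s\|_3\le x_h$. Markov's inequality gives $\mathbb P(U_s>0)\le\Gamma^{-3}$, so Hölder's inequality gives $\mathbb EU_s\le x_h\Gamma^{-2}$.

In the expansion of $(\sum_sU_s)^3$, each off-diagonal term has an index that occurs exactly once. Therefore

$$\mathbb E\Big(\frac1b\sum_sU_s\Big)^3\le\frac{b^2+b^6\Gamma^{-2}}{b^3}\,x_h^3=\frac5{4b}\,x_h^3\le(0.9\,x_h)^3.$$

Now $Y_s\le a_{h+2}+U_s$ and $Y_s\mathbf 1_{E_s}\le a_{h+2}\mathbf 1_{E_s}+U_s$. So (11) gives

$$Y_v\le a_{h+2}+\frac1b\sum_s\big(U_s+a_{h+2}\mathbf 1_{E_s}\big)+\frac{R_v}{b^{(h+2)/2}},$$

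and consequently

$$x_{h+2}\le0.9\,x_h+b\,a_{h+2}\pi_h^{1/3}+r_{h+2}.$$

Let $\Phi_h=a_h+10\Gamma x_h$. Since $a_{h+2}\le\Phi_h$, we obtain

$$\Phi_{h+2}\le\big(1+10\Gamma b\,\pi_h^{1/3}\big)\Phi_h+10\Gamma r_{h+2}.$$

Iterating proves the lemma, because $\|Y_v\|_3\le a_h+x_h\le\Phi_h$ at height $h$. □

**Step 3: the winner never falls far behind the level $\mu$.** Define the deficit

$$\Delta(v)=\mathbf 1_{V(v)=1}\,\sup_{n\ge0}\big(\mu n-w_v(n)\big).$$

By Lemma 2, $0\le\Delta(v)\le\Lambda_h$. Let $G_v$ be the event that all grandchildren of $v$ have value $1$. On $G_v$, the node $v$ and its children also have value $1$.

Let $v$ be a max node of height $h\geq3$, and assume $G_v$. At any time, $\mu n-w_v(n)$ is the sum of $\mu n_s-w_s(n_s)$ over the grandchildren $s$. Under each visited min node $c\in D(v)$:

- the active child $s$ contributes at most $\Delta(s)$;
- a waiting child $s'$ contributes at most $\Delta(s')\mathbf 1_{E_{s'}}+B_h$, by (9).

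So $\Delta$ satisfies (11) on max nodes, with $R_v=b^2B_h+\Lambda_h\mathbf 1_{G_v^c}$. By (7) and Lemma 2, the corresponding $r_h$ are summable. Lemma 4 gives

$$\|\Delta(v)\|_3\le Cb^{h/2}e^{CH_h}. \tag{12}$$

The deficit of a min node is at most the sum of those of its children, so (12) holds for min nodes too.

**Step 4: the winner's waiting moves are cheap.** Let $Q(v)=M(v)+L(v)$, so that $Q(v)\le b^h+\Lambda_h$.

Let $v$ be a min node of height $h\ge3$, and assume $G_v$. At any time, the leaves reached and the mistakes made so far add up over the grandchildren $s$. Each contributes at most $\min(Q(s),2n_s)$. Their fathers are max nodes. So if $s$ is waiting and $E_s$ does not occur, (10) gives

$$n_s\le(\Delta(s)+B_h)/\delta_h.$$

Use this for those grandchildren, use the bound $Q(s)$ for the others, and take the supremum over time. Then $Q$ satisfies (11) on min nodes, with

$$R_v=\frac2{\delta_h}\sum_s\big(\Delta(s)+B_h\big)+(b^h+\Lambda_h)\mathbf 1_{G_v^c}.$$

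By (7) and (12), we can take $r_h=Ce^{CH_h}/\delta_h$. If the root is a min node, Lemma 4 gives

$$\|M+L\|_3\le C\,\frac d{\delta_d}\,e^{CH_d}\sqrt N. \tag{13}$$

If the root is a max node, then $Q(root)\le\sum_cQ(c)$ whenever all its children $c$ have value $1$. The complementary event is negligible by (7) and Lemma 2, so (13) holds again. With (8), this proves both upper bounds.

**Step 5: lower bounds.** Set the reward of every unreached leaf to $1-V(root)$, keeping the same coins. The run does not change, so by Lemma 2 neither does the value of the root. The winner thus has a strategy all of whose leaves were reached. Hence $M\ge b^{\lfloor d/2\rfloor}$.

Whether a leaf is ever reached is independent of its own reward. The expected number of reached leaves with reward $0$ is therefore $q\,\mathbb EM$. Each of them causes a mistake when $V(root)=1$, so

$$\mathbb EL\ge q\,\mathbb EM-N\,\mathbb P(V(root)=0)\ge q\,b^{\lfloor d/2\rfloor}-o(1).\qquad\square$$

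## 3 Remarks and examples

**The critical probability must be excluded.** By Step 5, the leaves reached by the search eventually determine the value of the game. At $p=p^*$, every algorithm that determines this value examines at least $(\xi/(1-\xi))^d$ leaves in expectation [9, 13].

Moreover $\xi/(1-\xi)>\sqrt b$. Indeed, evaluating $x^b+x$ at $x=\sqrt b/(1+\sqrt b)$ reduces this to Bernoulli's inequality $(1+1/\sqrt b)^b>1+\sqrt b$. So for the score (2), $\mathbb EM=N^{1/2+o(1)}$ holds if and only if $p\ne p^*$.

**The bound does not hold for every game.** Any deterministic algorithm evaluating a win/loss tree reads all leaves on some input (see [11]). With leftmost tie-breaking, there is therefore a game on which $M=N$.

**A large iterated-logarithm bonus destroys the saving.** The score (3) satisfies (4) when $A<\sqrt{2pq}$. For every $A$ it is consistent and makes finitely many mistakes, by Lemma 2. Yet increasing $A$ moves the exponent from $1/2$ to almost $1$, so the order of growth in (4) cannot be improved.

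**Theorem 2 (Loss of frugality).** *For all $b\ge2$ and $\epsilon\in(0,1)$ there is $A_0$ with the following property. Let $p\in(0,1)$ and $d\ge3/\epsilon$, and use the score (3) with $A\ge A_0$. With probability at least $1-e^{-d}$, at least $N^{1-\epsilon}$ simulations are completed before any leaf is reached twice.*

In particular, the empirical mean after $\lfloor N^{1-\epsilon}\rfloor$ simulations tends in probability to $p$, although the value of the game is $0$ or $1$.

**Proof of Theorem 2:**

Modify the process so that each repeated visit to a leaf draws a fresh Bernoulli$(p)$ reward. This does not affect the index $T$ of the first simulation that reaches a leaf for the second time. In the modified process, the rewards of each run are i.i.d., and runs on disjoint subtrees are independent. Put

$$\zeta_v(n)=\frac{w_v(n)-pn}{\sqrt{n\ell(n)}},\qquad\psi_v=\sup_{n\ge1}|\zeta_v(n)|.$$

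**Step 1: noise along paths.** Hoeffding's maximal inequality [4] states that $\mathbb P(\max_{n\le m}|w_v(n)-pn|\ge t)\le2e^{-2t^2/m}$. Apply it on dyadic blocks. Since $\ell\ge1$, for $x\ge2$ we get

$$\mathbb P(\psi_v>x)\le2\sum_{k\ge0}e^{-x^2\ell(2^k)}\le2e^{-x^2/2}\sum_{k\ge0}\frac1{\ln^2(2^k+15)}.$$

So $\mathbb Ee^{\psi_v}\le C_0$ for an absolute constant $C_0$.

For a path $v_0,\dots,v_d$ from a leaf to the root, let $\eta_i$ be the sum of $\psi_s$ over the siblings $s$ of $v_i$. All these siblings have disjoint subtrees. Put $C_1=1+\ln b+(b-1)\ln C_0$. By Markov's inequality and a union bound, with probability at least $1-e^{-d}$ every path satisfies

$$\sum_{i<d}\eta_i\le C_1d. \tag{14}$$

We work on this event.

**Step 2: balanced levels.** Take the path of simulation $T$, with all counts taken just before that simulation. Let $n_i$ be the count of $v_i$, so $n_0=1$ and $n_d=T-1$. Write $\zeta_i=\zeta_{v_i}(n_i)$. Let $\sigma_i=1$ if $v_{i+1}$ is a max node, and $\sigma_i=-1$ otherwise. Put $\varphi(n)=\sqrt{\ell(n)/n}$.

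The node $v_i$ is chosen although it has been visited before. So each of its siblings $s$ has been visited, and comparing scores gives

$$(A-\eta_i)\varphi(n_s)\le(A+\sigma_i\zeta_i)\varphi(n_i). \tag{15}$$

Fix $\alpha\in(0,1)$ small enough that

$$\rho:=1+(b-1)\Big(\frac{1-\alpha}{1+\alpha}\Big)^4\ge b^{1-\epsilon/3}.$$

Call $i<d$ *balanced* if $\eta_i\le\alpha A$ and $\sigma_i\zeta_i\le\alpha A$. The function $n^{1/4}\varphi(n)$ is nonincreasing, because $n\ell'(n)/\ell(n)\le1/\ln16<1/2$. For balanced $i$, (15) therefore gives $n_s\ge(\frac{1-\alpha}{1+\alpha})^4n_i$, and so

$$n_{i+1}\ge\rho\,n_i. \tag{16}$$

**Step 3: most levels are balanced.** Adding up the rewards of the children of $v_{i+1}$ gives

$$\zeta_{i+1}=\theta_i\zeta_i+e_i,\qquad|e_i|\le\eta_i,\qquad\theta_i=\sqrt{\frac{n_i\ell(n_i)}{n_{i+1}\ell(n_{i+1})}}\in(0,1]. \tag{17}$$

For balanced $i$ we have $\theta_i\le\rho^{-1/2}$. Since $|\zeta_0|\le1$, telescoping and (14) yield

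$$\sum_{i<d}(1-\theta_i)|\zeta_i|\le1+C_1d. \tag{18}$$

By (14), at most $4C_1d/(\alpha A)$ indices $i<d-1$ have $\eta_i+\eta_{i+1}>\alpha A/2$. Let $i<d-1$ be any other unbalanced index, so that $\sigma_i\zeta_i>\alpha A$. The players alternate, so (17) gives $\sigma_{i+1}\zeta_{i+1}\le\eta_i\le\alpha A$. Thus $i+1$ is balanced. There are two cases:

- If $\theta_i\le3/4$, term $i$ of (18) is at least $\alpha A/4$.
- If $\theta_i>3/4$, then $|\zeta_{i+1}|\ge\alpha A/4$ by (17), and term $i+1$ is at least $(1-\rho^{-1/2})\alpha A/4$.

Each term of (18) is used at most twice. The number of unbalanced indices is therefore at most $1+C_2d/A$, where $C_2$ depends only on $b$ and $\epsilon$.

Take $A_0=3C_2/\epsilon$. Then at least $(1-2\epsilon/3)d$ indices are balanced. The counts $n_i$ are nondecreasing, so (16) gives

$$T-1\ge b^{(1-\epsilon/3)(1-2\epsilon/3)d}\ge N^{1-\epsilon}.\qquad\square$$

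## 4 Conclusion

On Pearl's non-critical games, the saving noticed in [1] is as large as possible up to a factor $N^{o(1)}$. Averaging with the score $(w+K)/(n+2K)$ visits about the square root of the tree, as alpha-beta does. This property survives an exploration bonus below the boundary given by the law of the iterated logarithm, and it is lost for a large constant multiple of that boundary.

The main limitation is the model. The leaves are independent and the winner is predictable from $p$. As in Pearl's theorem, what is measured is therefore the cost of establishing the value, not of guessing it. We have not determined the exponent at $p=p^*$, the exponent of the score (3) for intermediate $A$, or whether the logarithm in Theorem 1(b) is necessary.
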